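# The Exact Limit of Signal Region Detection with Distribution-Free FDR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak signal that covers many pixels can be located by pooling them. A pixelwise false discovery rate (FDR) guarantee needs more, namely evidence that nearly all reported pixels carry signal. We determine when such evidence exists in the model of Zhang and Zhu (2019), where the mean is raised on an unknown set and the noise is i.i.d. with an unknown law. A region of $m$ pixels with a short boundary can be located at amplitudes near $m^{-1/2}$. We show that, for smooth noise, FDR control moves the critical amplitude to $m^{-1/6}$, and we find the exact limiting power at that scale. A two-step procedure attains this power. It controls the FDR in finite samples for every signal set and every noise law, with no null sample, symmetry or moment condition. If the guarantee must cover $L$ mean levels, the critical amplitude is $m^{-1/(4L-2)}$, again with an exact power formula. If it must cover all nonnegative signals, the critical amplitude in Gaussian noise is $(\log m)^{-3/2}$.

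## 1 Introduction

In brain imaging, disease mapping and astronomy, an abnormal region may differ from its surroundings by much less than the noise at a single location. The analyst wants to mark the region and bound the fraction of marked locations that are false, usually without knowing the baseline or the noise distribution. Zhang and Zhu (2019) proposed Spatial CUSUM (SCUSUM) for this task. They studied the consistency of its cut-off at a fixed amplitude, and supported its FDR threshold by heuristics and simulation. Two questions remained: whether the FDR can be guaranteed in their model, and how weak the signal can then be.

One line of work scans over candidate regions (Kulldorff, 1997; Arias-Castro et al., 2011). Permutation and rank scans test for the presence of a signal without knowing the noise law (Arias-Castro et al., 2018), and recent methods localize patches under spatial dependence (Bonnerjee et al., 2026). For a region of $m$ pixels these results reach amplitudes near $m^{-1/2}$. They concern the global null or assume that the signal set has a prescribed shape, so they do not bound the false discoveries for an arbitrary signal set.

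A second line of work controls

$$\mathrm{FDR}=\mathbb E\,\frac{\#\{\text{null locations in }R\}}{|R|\vee 1},$$

where $R$ is the reported set (Benjamini and Hochberg, 1995), and uses spatial structure to gain power (Zhang et al., 2011). Finite-sample guarantees are available given valid $p$-values (Lei and Fithian, 2018; Lei et al., 2021) or a sample known to be null (Marandon et al., 2024). These guarantees allow arbitrary non-null distributions, which rules out Gaussian amplitudes below $(\log m)^{-1/2}$ (Proposition 1). Carpentier et al. (2021) and Roquain and Verzelen (2022) study FDR control when the location and scale of the null are unknown, with the oracle Benjamini–Hochberg procedure as the benchmark.

In this paper we answer both questions. The difficulty can be seen in an example. Suppose a region appears to be raised by $\Delta$. It could be that a fraction $\pi<1/2$ of its pixels are null, that a fraction $\pi$ of the background pixels carry signal, and that the true amplitude is $\Delta/(1-2\pi)$. The two parts of the image then have the right difference in mean and equal variances. As the noise law is unknown, the first visible discrepancy is a difference of order $\Delta^3$ between third cumulants. This suggests the scale $\Delta\asymp m^{-1/6}$.

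We prove that configurations of this kind determine the optimal power exactly, and we construct a procedure that attains it. The table summarizes the results for a disc in Gaussian noise.

| The FDR guarantee must cover | Amplitude | Result |
|---|---|---|
| nothing (localization only) | $\gg m^{-1/2}\log m$ suffices | Lemma 1 |
| two mean levels, any noise law | critical at $m^{-1/6}$, exact power | Theorem 2 |
| $L$ mean levels, any noise law | critical at $m^{-1/(4L-2)}$, exact power | Theorem 2 |
| any nonnegative signal, any noise law | critical at $(\log m)^{-3/2}$ | Theorem 3 |
| any non-null laws, known null | $\ll(\log m)^{-1/2}$ is impossible | Proposition 1 |

Several ingredients have precedents. Cancelling an unknown factor by cross-multiplication is used in blind channel identification (Xu et al., 1995), and by Gassiat and Rousseau (2013) for translation mixtures with unknown noise and fixed, separated levels. Maximizing a $p$-value over a confidence set is due to Berger and Boos (1994). A gap between estimation and honest inference is familiar from Li (1989).

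The exponent $1/(4L-2)$ also governs minimax estimation of $L$-component mixtures with a known kernel (Heinrich and Kahn, 2018; Wu and Yang, 2020), and we use moment comparison as they do. Their results do not give ours: each part of our true image is unmixed, so a known kernel would expose a mixture through its variance. The exponent $3/2$ arises in Carpentier et al. (2021) for estimating a smallest mean in Gaussian noise of known variance.

Section 2 formulates the problem. Section 3 describes the procedure and its FDR guarantee. Section 4 gives the optimal power and treats dependent noise, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

Let $\mathscr D=\{1,\dots,\sqrt n\}^2$. We observe

$$x(s)=\mu(s)+\epsilon(s),\qquad s\in\mathscr D, \tag{1}$$

where the $\epsilon(s)$ are i.i.d. with an arbitrary unknown law $F$. The unknown baseline is absorbed into $F$, so that $\min_s\mu(s)=0$. A location is *null* if $\mu(s)=0$.

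For $2\le L\le\infty$, let $\mathcal M_L$ be the set of all $(\mu,F)$ such that $\mu$ takes at most $L$ values. The model of Zhang and Zhu is $\mathcal M_2$, except that we do not require the noise to have a mean. Fix $\alpha\in(0,1/2)$. A possibly randomized procedure is *honest on* $\mathcal M_L$ if its FDR is at most $\alpha$ throughout $\mathcal M_L$.

Power is measured at a uniformly raised region. We fix $F$, take $\mu=\Delta\mathbb I_A$, and call $\mathbb E|R\cap A|/|A|$ the *power*. Both $A$ and $\Delta$ depend on $n$. Write $m=|A|$ and $m_*=m(n-m)/n$, and let $\partial A$ be the set of edges of $\mathbb Z^2$ leaving $A$. We use two conditions as $n\to\infty$:

* **(A1)** $0<\Delta\le1$, and $n^c\le m\le n/2$ for some fixed $c>0$.
* **(A2)** $|\partial A|\log n=o(\Delta m)$.

Neither is needed for honesty. At $\Delta\asymp m^{-1/6}$, (A2) allows any region, connected or not, with perimeter $o(m^{5/6}/\log m)$.

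We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For a signed measure $\sigma$, let $\widehat\sigma(t)=\int e^{itx}d\sigma$ and $M_k(\sigma)=\int x^kd\sigma$. Unless stated otherwise, $L$ is fixed and finite, and

$$r=2L-1.$$

## 3 Proposed method

The first step uses a vanishing fraction of the locations to propose a region. The second step uses the other locations to decide whether to report it.

### 3.1 The first step: a pilot region from CUSUM

Let $g=\max\{2,\lceil(\log n)^{1/4}\rceil\}$. The *pilot* locations are $\mathscr P=\mathscr D\cap g\mathbb Z^2$, and $n'=|\mathscr P|$. If $n'<2$ we report nothing. The *cell* of $s\in g\mathbb Z^2$ is $s-\{0,\dots,g-1\}^2$. As in SCUSUM, we sort blocks and cut the sorted sequence by a CUSUM statistic. A penalty selects the block size.

**Algorithm 1 (pilot region).**

1. Put $y(s)=\Phi(x(s))$ for $s\in\mathscr P$, with average $\bar y$.
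2. For each $k\ge1$, tile the lattice $\mathscr P$ from one corner by $k\times k$ blocks. Drop incomplete blocks and sort the rest by decreasing sum of $y$.
3. For the union $B\neq\mathscr P$ of the first $t\ge1$ blocks, compute
$$\frac{\sum_{s\in B}(y(s)-\bar y)}{\sqrt{|B|(1-|B|/n')}}-2\sqrt{t\log n}.$$
4. Let $\hat B$ maximize this over $(k,t)$. Output the union $\hat A$ of the cells of $\hat B$.

**Lemma 1.** *Under (A1) and (A2), for every $F$, $|\hat A\triangle A|=o_P(m)$.*

### 3.2 The second step: certification with FDR control

Let $R_1=\hat A\setminus\mathscr P$ and $R_0=\mathscr D\setminus(\hat A\cup\mathscr P)$. Put $n_j=|R_j|$, $N=(1/n_0+1/n_1)^{-1}$, and

$$\phi_j(t)=\frac1{n_j}\sum_{s\in R_j}e^{itx(s)},\qquad j=0,1.$$

A *candidate* $\nu=(a,\nu_0,\nu_1)$ consists of levels $0=a_1\le\dots\le a_L$ and two probability measures on these levels. Write $\pi(\nu)=\nu_1(\{0\})$.

The *true candidate* $\nu^*$ has the values of $\mu$ as its levels, repeated if necessary, and $\nu_j^*$ is the empirical distribution of $\mu$ over $R_j$. Thus $\pi(\nu^*)$ is the false discovery proportion of $R_1$. Given the pilot data, $\mathbb E\phi_j=\widehat F\widehat{\nu_j^*}$. The contrast

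$$G_\nu(t)=\phi_1(t)\widehat{\nu_0}(t)-\phi_0(t)\widehat{\nu_1}(t)$$

therefore has mean zero at $\nu=\nu^*$, whatever $F$ is. We use it in two ways.

First, it gives a confidence set. Let $K$ be the least power of two with $K\ge\log n$, let $\gamma=\alpha/(4K)$, and define

$$S(\nu)=N\int_0^1|G_\nu(t)|^2dt,\qquad \mathcal C=\{\nu:S(\nu)\le2/\gamma\}.$$

Second, it gives a $p$-value for each candidate. Let $\mathcal H$ be the set of real functions $h(x)=\sum_{|l|\le K^2}c_le^{ilx/K}$ with $\sum|c_l|\le K$. Let $\mathbb F$ be the empirical law of the pilot observations. Choose $h\in\mathcal H$ from the pilot data with $v=\mathrm{Var}_{\mathbb F}h\le1$, and draw an independent $\xi\sim N(0,1)$. With $\chi_*=K\sqrt{2/(\gamma n')}$, put

$$Z(\nu)=\sqrt N\sum_lc_lG_\nu(l/K)+\sqrt{1-v}\,\xi,$$

$$e(\nu)=20K^3a_L+6K^2\chi_*+3K/\sqrt N,\qquad p(\nu)=\min\{1,\;1-\Phi(Z(\nu))+e(\nu)\}.$$

**Algorithm 2 (certification).** Report $R=R_1$ if

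$$\pi(\nu)\,p(\nu)\le\alpha-2\gamma\quad\text{for every }\nu\in\mathcal C. \tag{2}$$

Otherwise report $R=\varnothing$.

**Theorem 1.** *For every $n$, Algorithm 2 is honest on $\mathcal M_L$.*

The next lemma explains why the procedure has power. When $\mu=\Delta\mathbb I_A$ we have

$$\nu_1^*=\eta\delta_0+(1-\eta)\delta_\Delta,\qquad \nu_0^*=(1-q)\delta_0+q\delta_\Delta, \tag{3}$$

where $\eta,q=o_P(1)$ under the conditions of Lemma 1. The conditional mean of $G_\nu$ is $\widehat F\widehat\sigma$, where

$$\sigma=\nu_0*\nu_1^*-\nu_1*\nu_0^*. \tag{4}$$

**Lemma 2.** *Let $\Delta,t_0\in(0,1]$ and assume (3). There is a constant $C=C(L,t_0)$ such that every candidate satisfies*

$$(1-q)\pi(\nu)-\eta\le\frac{C\,\|\widehat\sigma\|_{L^2[0,t_0]}}{\Delta^{r-1}\min(1,a_L+\Delta)}\le \frac{C\,\|\widehat\sigma\|_{L^2[0,t_0]}}{\Delta^{r}}.$$

The levels need not be bounded or separated. Also, the pilot errors $\eta$ and $q$ are not divided by any power of $\Delta$, so Lemma 1 needs no rate.

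### 3.3 Score selection

Let $\zeta=\exp(-\sqrt{\log n})$. We take $h$ to be the solution with least $\sum|c_l|^2$ of the convex program

$$\max_{h\in\mathcal H}\int h^{(r)}d\mathbb F\quad\text{subject to}\quad \mathrm{Var}_{\mathbb F}h\le1,\quad\Big|\int h^{(k)}d\mathbb F\Big|\le\zeta\ \ (1\le k<r). \tag{5}$$

Its population version defines the relevant information. Let $\mathcal T$ be the space of real trigonometric polynomials with dyadic rational frequencies, and put

$$\sqrt{J(F)}=\sup\Big\{\int h^{(r)}dF:\ h\in\mathcal T,\ \mathrm{Var}_Fh\le1,\ \int h^{(k)}dF=0\ \ (1\le k<r)\Big\}.$$

Call $F$ *regular* if it has a positive smooth density $f$ and, for every $k\ge0$, the function

$$H_k(x)=\sup_{|w|\le1}|f^{(k)}(x+w)|/f(x)$$

has finite moments of all orders under $F$. Gaussian, logistic and Student laws, including the Cauchy law, are regular.

**Lemma 3.** *For every $F$, $J(F)\in(0,\infty]$. If $F$ is regular, then*

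$$J(F)=\min_{d\in\mathbb R^r:\,d_r=1}\int\Big(\sum_{k=1}^r(-1)^kd_k\frac{f^{(k)}}f\Big)^2dF<\infty. \tag{6}$$

*In particular, $J(N(0,1))=r!$.*

## 4 Power Study

### 4.1 The exact power envelope

Call a candidate a *decoy* if $\pi(\nu)>0$ and the measures $\nu_0*\delta_1$ and $\nu_1$ have the same moments of all orders below $r$. A decoy imitates a unit shift although part of the region is null. Its first discrepancy is $D(\nu)=M_r(\nu_0*\delta_1-\nu_1)$.

**Lemma 4.** *There is exactly one decoy for each level vector with all gaps $a_{j+1}-a_j>1$, and there are no others. With $W_j=\prod_{i\ne j}[(a_i-a_j)(a_i-a_j+1)]^{-1}$,*

$$D=\Big(\sum_jW_j\Big)^{-1},\qquad \pi=DW_1.$$

*All $2L$ weights of a decoy are positive, $\nu_0(\{0\})>\pi$, and $D\ge\pi$. The supremum of $\pi$ over decoys is $1/2$.*

For $0\le\lambda<\infty$ define

$$\beta_L(\lambda)=\inf_{\text{decoys with }\pi>\alpha}\Phi\big(\Phi^{-1}(\alpha/\pi)+\lambda D\big),$$

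and put $\beta_L(\infty)=1$. By Lemma 4, $\beta_L(0)=2\alpha$, $\beta_L(\lambda)<1$ for finite $\lambda$, and $\beta_L(\lambda)\to1$ as $\lambda\to\infty$. The following is our main result.

**Theorem 2.** *Assume (A1) and $\sqrt{m_*}\,\Delta^{r}\to\tau\in[0,\infty]$. In each part, let $\lambda=\tau\sqrt{J(F)}/r!$.*

*(a) Let $F$ be arbitrary, let $\tau>0$, and assume (A2). Algorithm 2 with the score (5) satisfies*

$$\liminf_n\ \mathbb E|R\cap A|/m\ \ge\ \beta_L(\lambda).$$

*(b) Let $F$ be regular. Every sequence of procedures honest on $\mathcal M_L$ satisfies*

$$\limsup_n\ \mathbb P(R\ne\varnothing)\ \le\ \beta_L(\lambda).$$

Part (b) bounds the probability of even one discovery, and it applies to procedures designed for the true $(A,\Delta,F)$. Algorithm 2 knows none of these and matches the bound. Under (A1) and (A2) with regular noise, honest detection with power tending to one is therefore possible **if and only if**

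$$\Delta\, m^{1/(4L-2)}\to\infty.$$

This condition is sufficient for every noise law.

For $L=2$, Lemma 4 gives $\pi=(a_2-1)/(2a_2)$ and $D=(a_2^2-1)/2$. The optimal power in the model of Zhang and Zhu is thus

$$\beta_2(\lambda)=\inf_{\alpha<\pi<1/2}\Phi\left(\Phi^{-1}\Big(\frac\alpha\pi\Big)+\frac{2\lambda\,\pi(1-\pi)}{(1-2\pi)^2}\right), \tag{7}$$

with $\lambda=\lim\Delta^3\sqrt{m_*/6}$ for standard normal noise. If $A$ is a disc and $m^{-1/2}\log m\ll\Delta\ll m^{-1/6}$, then $A$ can be estimated consistently. Yet no honest calibration of SCUSUM, or of any other method, has limiting power above $2\alpha$.

For a sense of scale, Zhang and Zhu simulate $n=10^4$, $m=1288$ and $\alpha=0.05$. Substituting these values in the limit formula (7) gives about $0.36$, $0.66$ and $0.96$ at $\Delta=0.3$, $0.5$ and $0.8$.

### 4.2 Arbitrary amplitudes

For $L=\infty$ we allow candidates with $n$ levels and use higher frequencies. Put $\Omega=\frac14\sqrt{\log(1+N)}$. Report $R_1$ if

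$$\pi(\nu)\le\alpha/2\quad\text{whenever}\quad N\int_0^{2\Omega}|G_\nu(t)|^2dt\le8\Omega/\alpha, \tag{8}$$

and report nothing otherwise.

**Theorem 3.** *Rule (8) is honest on $\mathcal M_\infty$ for every $n$. Let $F=N(0,1)$ and assume (A1).*

*(a) If $\Delta(\log m)^{3/2}\to\infty$ and (A2) holds, its power tends to one.*

*(b) If $\Delta(\log m)^{3/2}\to0$, every sequence of procedures honest on $\mathcal M_\infty$ has $\limsup\mathbb P(R\ne\varnothing)\le\alpha$.*

Even this threshold is beyond the reach of the usual guarantees. The next statement is a quantitative form of the familiar difficulty of identifying a null proportion (Genovese and Wasserman, 2004).

**Proposition 1.** *Suppose a procedure has FDR at most $\alpha$ whenever the observations are independent and the null ones are $N(0,1)$, with arbitrary non-null laws. If $F=N(0,1)$ and $\Delta\sqrt{\log n}\to0$, then $\limsup\mathbb P(R\neq\varnothing)\le\alpha$.*

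### 4.3 Dependent noise

Zhang and Zhu also ask about dependent noise. Say that the noise has *range* $\rho\in\{0,1,\dots\}$ if all $\epsilon(s)$ have the same law $F$, and the noise on any two sets at sup-distance greater than $\rho$ is independent.

Given $\rho$, increase $g$ to at least $2\rho+2$, and delete from $R_0$ and $R_1$ all locations within distance $\rho$ of $\mathscr P$. Report $R_1$ if

$$\pi(\nu)\le\alpha/2\quad\text{whenever}\quad S(\nu)\le4(2\rho+1)^2/\alpha, \tag{9}$$

and report nothing otherwise.

**Theorem 4.** *Rule (9) has FDR at most $\alpha$ for every $n$, every $\mu$ with at most $L$ values, and every noise of range $\rho$. For fixed $\rho$ and $F$, its power tends to one if (A1) and (A2) hold and $\Delta m^{1/(4L-2)}\to\infty$.*

This class contains independent Gaussian noise. By Theorem 2(b), the amplitude condition cannot be weakened over the class.

## 5 Conclusion

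Distribution-free FDR control for weak signal regions is possible in finite samples. With two mean levels and regular noise, its cost is a change of critical amplitude from about $m^{-1/2}$ to $m^{-1/6}$, and (7) is the optimal power. Each additional level that the guarantee must cover hides two more moments.

The results have three limitations. The lower bounds require validity for all signal sets, and need not hold if the signal is known to be sparse or clustered. The correction $e(\nu)$ is conservative and (2) is a nonconvex problem in $3L-3$ variables, so we make no claim about practical performance on small images. Finally, the exact power under dependence, and the case of dependence with unbounded range, remain open.

## Appendix A. Proof for Lemma 1

Put $p=|\partial A|$, $A'=A\cap\mathscr P$ and $m'=|A'|$. At most $p$ cells meet both $A$ and its complement. So the union of the cells of $A'$ differs from $A$ in at most $g^2p=o(m)$ locations. Hence $g^2m'\sim m$ and $m'/n'\le1/2+o(1)$, and it suffices to show $|\hat B\triangle A'|=o_P(m')$.

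In the lattice $g\mathbb Z^2$, the set $A'$ has at most $p$ boundary edges, since each contains a different edge of $\partial A$. By (A2) we can choose an integer $k$ with $\sqrt{\log n}/\Delta\ll k\ll m'/p$. Let $B^*$ be the union of the $t^*$ blocks of side $k$ in which $A'$ has a majority.

Consider a block $Q$ containing $p_Q$ boundary edges. Join each point of $Q\cap A'$ to each point of $Q\setminus A'$ along a row and then a column. Each route crosses a boundary edge, and each edge lies on at most $k^3$ routes. Thus $|Q\cap A'|\,|Q\setminus A'|\le k^3p_Q$, and the smaller part has at most $2kp_Q$ points. The dropped strips contain at most $kp$ points of $A'$, because each row or column meeting $A'$ contains a boundary edge. Therefore $|B^*\triangle A'|\le3kp=o(m')$ and $t^*=O(m'/k^2)$.

Let $e_B$ be the centered indicator of $B$, scaled to unit length. The criterion is $\langle y,e_B\rangle-2\sqrt{t\log n}$, and sorting maximizes it over all unions of $t$ blocks. There are at most $n^{t+1}$ such unions over all block sizes. By Hoeffding's inequality, outside an event of probability $\sum_t2n^{t+1-8t}=o(1)$, all of them satisfy $|\langle y-\mathbb Ey,e_B\rangle|\le2\sqrt{t\log n}$.

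We have $\mathbb Ey=\text{const}+\Delta'\mathbb I_{A'}$ with $\Delta'\ge c_F\Delta$ and $c_F>0$. Thus $\langle\mathbb Ey,e_B\rangle=\Theta\langle e_{A'},e_B\rangle$, where $\Theta=\Delta'\sqrt{m'(1-m'/n')}$. Comparing $\hat B$ with $B^*$ gives

$$\langle e_{A'},e_{\hat B}\rangle\ge\langle e_{A'},e_{B^*}\rangle-4\sqrt{t^*\log n}/\Theta\to1.$$

With $\Pr$ the uniform law on $\mathscr P$,

$$\langle e_{A'},e_{\hat B}\rangle^2=\big[\Pr(\hat B\mid A')-\Pr(\hat B\mid A'^c)\big]\big[\Pr(A'\mid\hat B)-\Pr(A'\mid\hat B^c)\big].$$

Both factors are positive and at most one. So $\Pr(\hat B\mid A')\to1$ and $\Pr(A'\mid\hat B)\to1$, as required. ∎

## Appendix B. Proof for Theorem 1

*The confidence set.* Condition on the pilot data. Put $U_j=\phi_j-\widehat F\widehat{\nu_j^*}$, so that $\mathbb E|U_j(t)|^2\le1/n_j$. With $\sigma$ as in (4),

$$G_\nu=\widehat F\widehat\sigma+U_1\widehat{\nu_0}-U_0\widehat{\nu_1}. \tag{10}$$

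Let $\Xi=N\int_0^1(|U_0|+|U_1|)^2dt$. Then

$$\mathbb E\,\Xi\le2,\qquad S(\nu^*)\le\Xi,\qquad \sqrt N\|\widehat F\widehat\sigma\|_{L^2[0,1]}\le\sqrt{S(\nu)}+\sqrt\Xi. \tag{11}$$

Markov's inequality gives $\mathbb P(\nu^*\notin\mathcal C)\le\gamma$.

*The pilot event.* Let $E_0$ be the event that the empirical characteristic function of the pilot noise is within $\chi_*$ of $\widehat F$ at every $l/K$ with $|l|\le2K^2$. By Chebyshev's inequality, $\mathbb P(E_0^c)\le2K^2/(n'\chi_*^2)=\gamma$.

Let $a^*=\max\mu$ and $\chi=\chi_*+2Ka^*$. On $E_0$ we have $|\widehat{\mathbb F}-\widehat F|\le\chi$ at these frequencies. Hence, for all $h\in\mathcal H$ and $k\ge0$,

$$\|h^{(k)}\|_\infty\le K^{k+1},\quad\Big|\int h^{(k)}d(\mathbb F-F)\Big|\le K^{k+1}\chi,\quad|\mathrm{Var}_{\mathbb F}h-\mathrm{Var}_Fh|\le3K^2\chi. \tag{12}$$

*The $p$-value.* Condition on pilot data in $E_0$, and let $h_j(x)=\int h(x+w)\,d\nu_j^*(w)$. Then

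$$Z(\nu^*)=\frac{\sqrt N}{n_1}\sum_{R_1}h_0(x(s))-\frac{\sqrt N}{n_0}\sum_{R_0}h_1(x(s))+\sqrt{1-v}\,\xi$$

has mean zero. Each $h_j(x(s))$ is within $2K^2a^*$ of $h(\epsilon(s))$, and both are bounded by $K$. Their variances thus differ by at most $4K^3a^*$. With (12), this gives

$$|\mathrm{Var}\,Z(\nu^*)-1|\le e_1:=10K^3a^*+3K^2\chi_*.$$

Suppose $e(\nu^*)<1$, so that $e_1<1/2$. The centered summands are bounded by $2K/\sqrt N$, and the Gaussian term can be split into arbitrarily many independent pieces. Apply the Berry–Esseen inequality for independent summands, whose constant is below one. Since $\sup_z|\Phi(z/w)-\Phi(z)|\le|w^2-1|$ when $w>0$ and $|w^2-1|\le1/2$, we obtain

$$\sup_z|\mathbb P(Z(\nu^*)\le z\mid\text{pilot})-\Phi(z)|\le3K/\sqrt N+e_1\le e(\nu^*). \tag{13}$$

So $\mathbb P(p(\nu^*)\le u\mid\text{pilot})\le u$ for all $u\ge0$. This also holds if $e(\nu^*)\ge1$, because then $p(\nu^*)=1$.

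If $\nu^*\in\mathcal C$, reporting requires $\pi(\nu^*)p(\nu^*)\le\alpha-2\gamma$, and the false discovery proportion is then $\pi(\nu^*)$. Therefore

$$\mathrm{FDR}\le2\gamma+\mathbb E\Big[\mathbb I_{E_0}\,\pi(\nu^*)\,\mathbb P\big(\pi(\nu^*)p(\nu^*)\le\alpha-2\gamma\mid\text{pilot}\big)\Big]\le\alpha.\qquad∎$$

## Appendix C. Proofs for Lemmas 2–4

**Lemma 2.** Let $b_1,\dots,b_r$ list the numbers $a_j+\Delta$ for $1\le j\le L$ and $\max(a_j,\Delta)$ for $2\le j\le L$. All are at least $\Delta$. Put

$$P(x)=\prod_{i=1}^r(1-x/b_i).$$

This polynomial vanishes at every $a_j+\Delta$ and at every $a_j\ge\Delta$, and it takes values in $[0,1]$ on $[0,\Delta]$. By (3),

$$-\sigma=(1-q)\nu_1-\eta\nu_0+\big(q\nu_1-(1-\eta)\nu_0\big)*\delta_\Delta. \tag{14}$$

So every function $w$ with $0\le w\le1=w(0)$ satisfies

$$(1-q)\pi(\nu)-\eta\le-\int wP\,d\sigma. \tag{15}$$

Take $w$ to be the squared modulus of the characteristic function of a smooth density supported in $[-t_0/2,t_0/2]$. Each $x^kw(x)$ is then the Fourier transform of a smooth function supported in $[-t_0,t_0]$. By Cauchy–Schwarz, $|\int x^kw\,d\sigma|\le C\|\widehat\sigma\|_{L^2[0,t_0]}$ for $k\le r$. The absolute values of the coefficients of $P$ sum to

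$$\prod_i(1+1/b_i)\le2^r\Delta^{1-r}/\min(1,a_L+\Delta),$$

which proves the lemma. ∎

**Lemma 3.** Suppose $\sum_{k=1}^rd_k\int h^{(k)}dF=0$ for all $h\in\mathcal T$. Then $\widehat F(t)\sum_kd_k(it)^k=0$ for all dyadic $t$. Since $\widehat F\ne0$ near zero, $d=0$. The $r$ functionals are thus linearly independent, and $J>0$.

For regular $F$, integration by parts gives $\int h^{(k)}dF=\langle h,(-1)^kf^{(k)}/f\rangle_{L^2(F)}$, and each $f^{(k)}/f$ with $k\ge1$ has mean zero. The space $\mathcal T$ is dense in $L^2(F)$ by uniqueness of Fourier transforms. It remains dense after intersection with a closed subspace of finite codimension. So $\sqrt J$ is the distance from $f^{(r)}/f$ to the span of the $f^{(k)}/f$ with $1\le k<r$, which is (6). In the standard normal case these functions are orthogonal Hermite polynomials with squared norms $k!$. ∎

**Lemma 4.** For a decoy, $\bar\sigma=\nu_0*\delta_1-\nu_1$ is nonzero, has at most $2L$ atoms, and annihilates polynomials of degree at most $2L-2$. By the Vandermonde determinant, the $2L$ points $a_j,a_j+1$ are distinct, and $\bar\sigma$ is a multiple of their divided difference:

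$$\bar\sigma(\{z\})=D/\omega'(z),\qquad\omega(x)=\prod_j(x-a_j)(x-a_j-1).$$

These weights alternate in sign. They are negative at the $a_j$ and positive at the $a_j+1$, so the two sets interlace. This means that all gaps exceed one, and $D>0$.

Conversely, for any such levels the normalized negative and positive parts of the divided difference give a decoy. Since $|\omega'(a_j)|=1/W_j$, the formulas for $D$ and $\pi$ follow. Also $|\omega'(1)|<|\omega'(0)|$ and $W_1\le1$, which give $\nu_0(\{0\})>\pi$ and $D\ge\pi$.

Comparing factors gives $W_2>W_1$, so $\pi<1/2$. Now fix $a_2$, put $a_j=jt$ for $j\ge3$, and let $t\to\infty$. Then $W_j/W_1\to0$ for $j\ge3$, and $\pi\to(a_2-1)/(2a_2)$. This approaches $1/2$ as $a_2\to\infty$. ∎

## Appendix D. Proof for Theorem 2(a)

The notation $\tilde O$ hides powers of $\log n$. We work on events of probability tending to one, on which each $o_P(1)$ term below is bounded by a deterministic null sequence. By Lemma 1 and Appendix B, we may assume that $E_0$ holds, $\Xi\le2/\gamma$, $\eta,q\to0$, $N/m_*\to1$ and $|R_1\cap A|/m\to1$. It suffices to bound the probability of (2) from below.

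*Step 1: localization.* Call $\nu\in\mathcal C$ *relevant* if $\pi(\nu)>\alpha/2$. Only relevant candidates can violate (2). Choose $t_0\le1$ with $|\widehat F|\ge1/2$ on $[0,t_0]$. By (11), every $\nu\in\mathcal C$ satisfies

$$\|\widehat\sigma\|_{L^2[0,t_0]}\le\varepsilon:=C\sqrt{K/m}.$$

By passing to subsequences, we may assume that $\Delta^r/\varepsilon$ either tends to infinity or is bounded. In the first case Lemma 2 shows that no candidate is relevant, so (2) holds.

In the second case $\sqrt N\Delta^r=\tilde O(1)$, and $\Delta$ is at most a negative power of $n$. Since $\tau>0$, we also have $\varepsilon=\tilde O(\Delta^r)$. Lemma 2 now gives $a_L=\tilde O(\Delta)$. This bound and those below are uniform over relevant candidates.

Taylor's formula on $[0,t_0]$ gives

$$\widehat\sigma(t)=\sum_{k<r}(it)^kM_k(\sigma)/k!+\tilde O(\Delta^r).$$

All norms on polynomials of degree below $r$ are equivalent, so

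$$M_k(\sigma)=\tilde O(\Delta^r),\qquad k<r. \tag{16}$$

Put $D_n=M_r(\sigma)/\Delta^r$, and use (15) with $w=1$. The coefficient of $x^k$ in $P$ is $O(\Delta^{-k})$. As $r$ is odd, the leading coefficient is $-1/\prod b_i$. So (16) gives $M_r(\sigma)/\prod b_i\ge\alpha/2-o(1)$. For large $n$, this implies

$$D_n\ge\frac\alpha4\Big(1+\frac{a_L}\Delta\Big). \tag{17}$$

*Step 2: the score.* Let $I_k=\int h^{(k)}dF$ for the solution $h$ of (5). In (12), $\chi$ is now at most a negative power of $n$. Hence $|I_k|\le2\zeta$ for $1\le k<r$.

Take any fixed $h^\circ\in\mathcal T$ satisfying the constraints that define $J$, with variance strictly below one. It belongs to $\mathcal H$ for large $n$, and it is feasible for (5) by (12). Hence $\liminf I_r\ge\sqrt J$, and

$$\lambda_n:=\sqrt N\Delta^rI_r/r!\quad\text{satisfies}\quad\liminf\lambda_n\ge\lambda>0.$$

Taylor's formula and (16) give

$$\sqrt N\int h\,d(F*\sigma)=\sqrt N\sum_{k=1}^r\frac{I_kM_k(\sigma)}{k!}+\tilde O(\sqrt N\Delta^{r+1})=\lambda_nD_n+\tilde O(\zeta+\Delta).$$

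The last term tends to zero. Next, $|\widehat{\nu_j}-\widehat{\nu_j^*}|\le K(a_L+\Delta)$ on $[-K,K]$. The variable $\sqrt N\sum_l|c_l|(|U_0|+|U_1|)(l/K)$ does not depend on $\nu$ and has expectation at most $2K$. Thus (10) yields, uniformly over relevant $\nu$,

$$Z(\nu)=Z(\nu^*)+\lambda_nD_n+o_P(1),\qquad e(\nu)=o(1). \tag{18}$$

By (13), $Z(\nu^*)$ converges in law to $N(0,1)$.

*Step 3: reduction to decoys.* Fix $z$ with $\Phi(z)<\beta_L(\lambda)$. We claim that for large $n$, on the events above, $Z(\nu^*)\ge-z$ implies (2). Otherwise there is a sequence of outcomes and violating candidates. By (18), they satisfy

$$\pi(\nu)\,\Phi(z-\lambda_nD_n)\ge\alpha-o(1). \tag{19}$$

So $\lambda_nD_n$ is bounded above. If $\lambda=\infty$, this contradicts (17).

If $\lambda<\infty$, then (17) shows that $a_L/\Delta$ is bounded. Divide the levels by $\Delta$ and extract a limit $\bar\nu$ of the candidates, so that $\pi(\bar\nu)\ge\limsup\pi(\nu)$ along the subsequence. Since $\eta,q\to0$, the rescaled $\sigma$ converges to $\bar\nu_0*\delta_1-\bar\nu_1$. By (16), $\bar\nu$ is a decoy, and $D_n\to D(\bar\nu)$. Now (19) gives

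$$\pi(\bar\nu)\,\Phi(z-\lambda D(\bar\nu))\ge\alpha.$$

This forces $\pi(\bar\nu)>\alpha$ and $\Phi(z)\ge\beta_L(\lambda)$, a contradiction.

The probability of (2) is therefore at least $\Phi(z)-o(1)$. Let $\Phi(z)$ increase to $\beta_L(\lambda)$. ∎

## Appendix E. Proof for Theorem 2(b)

We begin with an inequality used in all the lower bounds. Let $\mathbb Q$ be obtained by assigning labels to the locations independently, in such a way that the FDR guarantee holds given the labels. Let $q_s$ be the marginal density of $x(s)$, and $q_s^0$ the part of it contributed by the null label. Averaging the FDR over the labels and conditioning on the data gives

$$\alpha\ge\mathbb E_{\mathbb Q}\Big[\mathbb I(R\ne\varnothing)\min_s\frac{q_s^0(x(s))}{q_s(x(s))}\Big]. \tag{20}$$

When the labels are nonnegative means, a location labelled zero is null, which is all that (20) requires.

We may assume $\tau<\infty$, so that $\Delta$ is at most a negative power of $n$. Fix a decoy with parameters $\pi>\alpha$ and $D$. Let $d$ attain the minimum in (6), and put

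$$u=\sum_{k=1}^r(-1)^kd_kf^{(k)}/f,\qquad\kappa=D\Delta^r/r!,\qquad\theta=m/n.$$

Fix an integer $\ell\ge r$ with $n\Delta^{2\ell}\to0$. Write $O_f(\varepsilon)$ for a function bounded by $C\varepsilon Hf$, where $H$ is a fixed finite sum of the envelopes $H_k$.

*Step 1: the labels.* On the $2L$ atoms of the decoy's signed measure, take the unique signed measure with

$$M_0=0,\qquad M_k=k!\,d_k\Delta^{r-k}D/r!\quad(1\le k\le r).$$

Its weights differ from those of the decoy by $O(\Delta)$, so they have the same signs for large $n$. Divide it by the mass of its positive part, which is $1+O(\Delta)$, and dilate by $\Delta$. The result has the form $\sigma=\nu_0*\delta_\Delta-\nu_1$, where $\nu_0,\nu_1$ are probability measures on the same $L$ levels, all of size $O(\Delta)$.

By Lemma 4, $\nu_j(\{0\})\ge\pi-o(1)$ for $j=0,1$. Moreover, $M_k(\sigma)/k!=\kappa d_k+O(\Delta^{r+1})$. Taylor's formula gives

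$$f*\sigma=\kappa uf+O_f(\Delta^{r+1}),\qquad f^{(j)}*\sigma=O_f(\Delta^r)\quad\text{for each fixed }j. \tag{21}$$

*Step 2: the noise.* Let $\Gamma(y)$ be the Taylor polynomial of degree $\ell$ at zero of $1/\int e^{-yw/\Delta}d\nu_0(w)$. Its coefficients are bounded in $n$, and $\Gamma(0)=1$. With $\partial$ denoting differentiation, put

$$\tilde f=\Gamma(\Delta\partial)\,(f+\theta\kappa uf).$$

Then $\int\tilde f=1$, and $\tilde f(\cdot+w)=f+O_f(\Delta)$ for $w=O(\Delta)$. By Taylor's formula and the definition of $\Gamma$,

$$\tilde f*\nu_0=f\,(1+\theta\kappa u)+O_f(\Delta^{\ell+1}). \tag{22}$$

Since $\nu_1=\nu_0*\delta_\Delta-\sigma$, (21) and (22) give

$$(\tilde f*\nu_1)(\cdot+\Delta)=f\,(1-(1-\theta)\kappa u)+O_f(\Delta^{r+1}). \tag{23}$$

Both remainders integrate to zero. The negative part of $\tilde f$ is at most $C\Delta Hf\,\mathbb I(C\Delta H>1)$, whose integral is smaller than every power of $\Delta$. Thus $\int\tilde f_+=1+o(1/n)$.

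Define $\mathbb Q$ by drawing the means from $\nu_1$ on $A$ and from $\nu_0$ off $A$, and using the noise density $\tilde f_+/\int\tilde f_+$. Every resulting configuration belongs to $\mathcal M_L$, after subtracting its smallest mean.

*Step 3: the likelihood ratio.* Under the true law $\mathbb P$, the variables $y_s=x(s)-\Delta\mathbb I_A(s)$ are i.i.d. with law $F$. The event $E=\{\max_sH(y_s)\le\Delta^{-1/2}\}$ has probability tending to one, because $H$ has all moments.

On $E$, we have $\tilde f(x(s)-w)=f(y_s)(1+o(1))>0$ uniformly over locations $s$ and levels $w$. The minimum in (20) is therefore at least $\pi-o(1)$ on $E$. Also, on $E$,

$$\frac{d\mathbb Q}{d\mathbb P}=(1+o(1))\prod_s(1+V_s),\qquad\max_s|V_s|=o(1),$$

where the $V_s$ are the independent centered relative perturbations in (22) and (23).

The remainders have total second moment $O(n\Delta^{2\ell+2}+m\Delta^{2r+2})=o(1)$. The main terms have total variance

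$$\kappa^2J\big[(n-m)\theta^2+m(1-\theta)^2\big]=\kappa^2Jm_*\to(\lambda D)^2,$$

and their fourth moments sum to $O(\kappa^4m_*)=o(1)$. So $\sum V_s$ converges in law to $N(0,\lambda^2D^2)$, and $\sum V_s^2\to\lambda^2D^2$ in probability. Hence $\Lambda=\mathbb I_E\,d\mathbb Q/d\mathbb P$ converges in law to $\exp(\lambda D\xi-\lambda^2D^2/2)$, with $\xi\sim N(0,1)$.

*Step 4: the bound.* Suppose $\mathbb P(R\ne\varnothing)\ge\Phi(z)$ along a subsequence, and let $b=\exp(\lambda Dz-\lambda^2D^2/2)$. Then

$$\mathbb E[\Lambda\,\mathbb I(R\ne\varnothing)]\ge b\,\Phi(z)-\mathbb E(b-\Lambda)_+\to\Phi(z-\lambda D).$$

By (20), $\pi\Phi(z-\lambda D)\le\alpha$. That is, $z\le\Phi^{-1}(\alpha/\pi)+\lambda D$. Taking the infimum over decoys completes the proof. ∎

## Appendix F. Proofs for Theorem 3 and Proposition 1

**Honesty.** As in (11), the statistic in (8) has mean at most $4\Omega$ at $\nu^*$. It exceeds $8\Omega/\alpha$ with probability at most $\alpha/2$. Outside that event, a reported set has false discovery proportion at most $\alpha/2$.

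**Theorem 3(a).** Consider

$$\psi(x)=\frac{\sin^2\big(\Omega\sqrt{x(x+\Omega)}\big)}{\Omega^2x(x+\Omega)}.$$

This is an entire function of exponential type $2\Omega$. It satisfies $\psi(0)=1$, $0\le\psi\le1$ on $[0,\infty)$, and $\psi\le1/(\Omega^3\Delta)$ on $[\Delta,\infty)$. By (14),

$$(1-q)\pi(\nu)-\eta-\frac1{\Omega^3\Delta}\le-\int\psi\,d\sigma.$$

On $[-\Omega,0]$ we have $\psi\le e^{\Omega^2}$, and $\psi$ decays quadratically outside that interval. So $\|\psi\|_2\le C\Omega e^{\Omega^2}$ when $\Omega\ge1$.

Since $|\widehat F|\ge e^{-2\Omega^2}$ on $[0,2\Omega]$, (10) gives $\|\widehat\sigma\|_{L^2[0,2\Omega]}=O_P(e^{2\Omega^2}\sqrt{\Omega/N})$, uniformly over candidates satisfying the second inequality in (8). By the Paley–Wiener and Plancherel theorems,

$$\Big|\int\psi\,d\sigma\Big|=O_P(\Omega^{3/2}e^{3\Omega^2}N^{-1/2})=o_P(1),$$

because $e^{3\Omega^2}=(1+N)^{3/16}$. By Lemma 1, $\eta,q=o_P(1)$ and $\Omega^3\Delta\to\infty$ in probability. So all these candidates have $\pi(\nu)=o_P(1)$, and (8) holds with probability tending to one.

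**A consequence of (20).** Let $p_s$ be the true density of $x(s)$. Suppose that $\Delta\sqrt{\log n}\to0$ and

$$\max_s\|q_s-p_s\|_1=o(1/n),\qquad q_s^0\ge(\pi_0-o(1))\varphi\ \text{ on }\{|x|\le2\sqrt{\log n}\}. \tag{24}$$

Then the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero. With probability tending to one, all observations lie in this interval, where $p_s/\varphi=1+o(1)$. Also $\max_sq_s(x(s))/p_s(x(s))\le1+o_P(1)$, by Markov's inequality and a union bound. So (20) gives $\limsup\mathbb P(R\ne\varnothing)\le\alpha/\pi_0$.

**Proposition 1.** Fix $\pi_0\in(0,1)$. Let all locations outside $A$ be null. Let each location of $A$ be null with probability $\pi_0$, and otherwise have density proportional to $(\varphi(\cdot-\Delta)-\pi_0\varphi)_+$. The discarded negative part has mass at most $\Phi(\Delta/2+\Delta^{-1}\log\pi_0)=o(1/n)$. So (24) holds. Let $\pi_0\to1$.

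**Theorem 3(b).** Fix $V>28$, and put $\ell=\lceil\log n\rceil$ and $\omega(x)=x(x-1)\prod_{j=1}^\ell(x-Vj^2)$. Give each root $z$ the weight $-\omega'(0)/\omega'(z)$. This signed measure annihilates polynomials of degree at most $\ell$. Its weight is $-1$ at $0$ and positive at $1$. At $Vj^2$ its absolute weight is

$$\frac{2(\ell!)^2}{(Vj^2-1)(\ell-j)!(\ell+j)!}\le\frac4{Vj^2}\,e^{-j^2/(2\ell)}. \tag{25}$$

Divide by the mass of the negative part, which is at least one, and dilate by $\Delta$. This gives $\sigma=\nu_0*\delta_\Delta-\nu_1$, where $\nu_0,\nu_1$ are probability measures on $[0,\infty)$.

Let $b=1/(2\ell V\Delta)$. By (A1) and the hypothesis, $b/\sqrt\ell\to\infty$. For signed measures on $[0,\infty)$, the norm $\|\sigma\|_b=\int e^{bw}d|\sigma|(w)$ is submultiplicative under convolution. By (25),

$$\nu_j(\{0\})\ge1-7/V,\qquad\|\nu_j-\delta_0\|_b\le14/V.$$

The Neumann series therefore gives a convolution inverse with $\|\nu_0^{-1}-\delta_0\|_b\le28/V$.

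Put $\tilde f=\varphi*\nu_0^{-1}$. For $x\le b$,

$$\tilde f(x)/\varphi(x)=\int e^{xw-w^2/2}\,d\nu_0^{-1}(w)\ge1-28/V>0.$$

The Chernoff bound gives $\int_b^\infty|\tilde f|\le e^{-b^2/2}\|\nu_0^{-1}\|_b=o(1/n)$. So the density $\tilde f_+/\int\tilde f_+$ is within $o(1/n)$ of $\tilde f$ in $L^1$.

We have $\tilde f*\nu_0=\varphi$ and $\tilde f*\nu_1=\varphi(\cdot-\Delta)-\varphi*\sigma'$, where $\sigma'=\sigma*\nu_0^{-1}$. The measure $\sigma'$ annihilates polynomials of degree at most $\ell$, and $\|\sigma'\|_b\le C$. Taylor's formula and $\|\varphi^{(\ell)}\|_1\le\sqrt{\ell!}$ give

$$\|\varphi*\sigma'\|_1\le\sqrt{\ell!}\int\frac{w^\ell}{\ell!}\,d|\sigma'|(w)\le C(\sqrt\ell/b)^\ell=o(1/n).$$

Draw the means from $\nu_1$ on $A$ and from $\nu_0$ off $A$, and use the noise density $\tilde f_+/\int\tilde f_+$. Then (24) holds with $\pi_0=(1-7/V)(1-28/V)$. Let $V\to\infty$. ∎

## Appendix G. Proof for Theorem 4

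Since $g>\rho$, the pilot observations are independent, and Lemma 1 still applies. The deletion removes at most a fraction $(2\rho+1)^2/g^2<1$ of each cell, and this fraction tends to zero. The noise at the retained locations is independent of the pilot data.

Each location is correlated with at most $(2\rho+1)^2$ locations, so $\mathbb E|U_j(t)|^2\le(2\rho+1)^2/n_j$. Thus (11) holds with the bound $\mathbb E\,\Xi\le2(2\rho+1)^2$. The true candidate exceeds the threshold in (9) with probability at most $\alpha/2$, and otherwise the false discovery proportion is at most $\alpha/2$. This proves the FDR bound.

For power, (11) gives $\|\widehat\sigma\|_{L^2[0,t_0]}=O_P(m^{-1/2})$ uniformly over candidates below the threshold, with $t_0$ as in Appendix D. By Lemmas 1 and 2, all of them have

$$\pi(\nu)\le o_P(1)+O_P(m^{-1/2}\Delta^{-r})=o_P(1).$$

So $R_1$ is reported with probability tending to one, and $|R_1\cap A|/m\to1$ in probability. ∎
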